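# An Exactly Solvable Exit Problem for Nonlocal Stochastic Neural Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long weak additive noise takes to activate a resting Amari neural field with decay rate $\alpha$, firing threshold $h$ and maximal synaptic weight $J$. For all bounded kernels and all trace-class covariances of norm at most one we prove an explicit lower bound for the Arrhenius exponent. We then consider the limit in which the gain becomes a step function, the noise becomes white in space and its total variance vanishes. In this limit the bound is attained by excitatory kernels that equal $J$ on a region of volume larger than $\alpha h/J$. Although the system is not of gradient type, the exponent for igniting that region has the closed form
$$\Big(\frac37+\frac{4\arctan\sqrt7}{7\sqrt7}\Big)\frac{\alpha^2h^3}{J}.$$
For continuous excitatory kernels that are positive on the diagonal and attain their maximum there, the same formula holds to leading order as $h\to0$. For kernels with a flat maximum we also find the exponent of the subcritical activity levels, and show that the field reaches them along an explicit recruitment cascade that ends in a burst. The cascade is absent below one quarter of the critical volume.

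## 1 Introduction

The neural field equations of Wilson and Cowan [19] and Amari [1] are understood in unusual detail when the gain function is a step. Bumps, fronts and the amount of activity needed to launch a front can then be calculated by hand; see, e.g., [1, 8]. With noise, a resting field will eventually ignite by itself, and one would like an equally explicit expression for the time this takes.

Kuehn and Riedler [14] began the study of large deviations for this problem. They characterize the exponential order of first-exit times by an infinite-dimensional control problem and propose to approximate it by a Galerkin method. They point out that the known explicit solutions of such problems rely on a gradient drift and on space-time white noise. The neural field has no such drift in $L^2$, and with white noise it has no solution at all.

Kuehn and Tölle [15] later found a gradient structure in a nonlocal Hilbert space for definite kernels. The noise is compatible with it when the covariance is a multiple of the synaptic operator, a case far from white noise. Kilpatrick [13] estimates extinction times of bumps near a saddle-node from a formal amplitude equation. MacLaurin [17] studies the persistence of waves and patterns over long times. Avitabile and MacLaurin [3] prove a large deviation principle for networks as the number of neurons grows. To our knowledge, no exit exponent has been evaluated in closed form for a neural field whose exit problem is neither of gradient type nor reducible to a scalar equation.

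We consider the Amari model
$$dU_t(x)=\Big[-\alpha U_t(x)+\int_{\mathcal B}w(x,y)f(U_t(y))\,dy\Big]dt+\epsilon\,dW_t(x),\qquad U_0=0, \tag{1}$$
where $W$ is a $Q$-Wiener process. The main example of noise in [14] has a correlation length $\xi$ and approaches white noise as $\xi\to0$. The equation does not survive this limit. Our question is whether its escape barrier does, and whether a steep gain then allows us to compute it.

The answer is affirmative for a class of kernels that includes all-to-all and top-hat connectivity. Let $h$ be the threshold, $J=\sup w$ and $v=\alpha h/J$. Suppose that $w\ge0$ and that $w=J$ on $E\times E$ for a set $E$ of volume larger than $v$. In the joint limit of weak noise, short correlations and steep gain described in Section 2, the time $\tau_a$ needed to activate a volume $a\in[v,|E|)$ satisfies
$$\epsilon^2\ln\mathbb E\tau_a\longrightarrow C_*\frac{\alpha^2h^3}{J},\qquad C_*=\frac37+\frac{4\arctan\sqrt7}{7\sqrt7}=0.6897\ldots \tag{2}$$
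Lifting a volume $v$ to threshold all at once would give the constant $1$. It is cheaper to lift a few neurons and hold them at threshold, so that their output lowers the cost of recruiting the next ones.

**Remark 1.1.** By a barrier we mean the limit of $\epsilon^2\ln\mathbb E\tau_a$. It is not a difference of energies, and we do not determine a Kramers prefactor.

Several related ideas are known in other settings. Limits of vanishing noise correlation were studied for reaction-diffusion equations by Cerrai and Freidlin [7] and by Hairer and Weber [12]. Maier and Stein [18] showed that optimal exit paths of irreversible systems can break a symmetry. Sequential escapes occur in networks of individually bistable units [2, 4], whereas the units in (1) are linear when uncoupled. Our proofs use two classical tools: verification by a Hamilton–Jacobi subsolution [9, 10], and the derivation of large deviation bounds from Gaussian isoperimetry [5, 16]. The new ingredient is an explicit subsolution that is sharp.

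Section 2 fixes the assumptions, and Section 3 states the results with examples. In Section 4 we solve the control problem. Sections 5 and 6 convert its solution into lower and upper bounds for exit times. Section 7 draws consequences for Galerkin approximations, and Section 8 lists open problems. The proof that the exit path converges is given in the appendix.

## 2 Amari-Type Models with Steep Gain

Let $\mathcal B\subset\mathbb R^d$ be compact with Lebesgue measure $|\mathcal B|>0$, and let $\|\cdot\|$ be the norm of $L^2(\mathcal B)$. We fix $\alpha,h>0$, denote the integral operator with kernel $w$ by $K$, and assume that

**(H1)** $w$ is bounded and measurable, and $J:=\sup w>0$.

We consider a sequence of equations (1) with data $(f_n,Q_n,\epsilon_n)$. Limits refer to $n\to\infty$ unless stated otherwise, and the index is usually omitted. We assume that

**(H2)** each $f_n:\mathbb R\to[0,1]$ is globally Lipschitz, and $f_n\to0$ uniformly on $(-\infty,h-\delta]$ for every $\delta>0$;

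**(H3)** each $Q_n$ is symmetric and of trace class with $0\le Q_n\le\mathrm{Id}$, and both $\epsilon_n\to0$ and $\epsilon_n^2\operatorname{tr}Q_n\to0$.

Each equation has a unique mild solution with continuous paths in $L^2(\mathcal B)$; see [6, 14]. These hypotheses allow a fixed covariance and a fixed gain that vanishes below $h$. They suffice for the lower bound. For the upper bound we also require that

**(H4)** $f_n\to1$ uniformly on $[h+\delta,\infty)$ for every $\delta>0$, and $Q_n\to\mathrm{Id}$ strongly.

**Example 2.1.** Let $\mathcal B=[0,2\pi]^d$ and $f(u)=(1+e^{-\beta(u-h)})^{-1}$. Let $Q$ be diagonal in the cosine basis with eigenvalues $\exp(-\xi^2|i|^2/4\pi)$, as in [14, Example 2.1]. Then $\operatorname{tr}Q$ is of order $\xi^{-d}$. Hence (H2)–(H4) hold if $\xi\to0$, $\epsilon^2\xi^{-d}\to0$ and $\beta\to\infty$. No relation between $\beta$ and the noise parameters is needed.

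We measure the state of the field by its total activity, and study the first time at which this reaches a level $a>0$:
$$A_t=\int_{\mathcal B}f(U_t(x))\,dx,\qquad \tau_a=\inf\{t\ge0:A_t\ge a\}.$$
The process $A$ is continuous on $[0,\infty)$, and we set $A_t=0$ for $t<0$. An active set of volume less than $v=\alpha h/J$ cannot sustain any neuron at threshold. We therefore call $v$ the *critical volume*.

## 3 The Escape Barrier

Put $D=1-\rho+2\rho^2$ for $\rho\in[0,1]$, and define
$$g=\frac{\rho(1+\rho)}{D},\qquad c=\frac{2\rho^2}{D},\qquad \vartheta=1-c=\frac{1-\rho}{D},\qquad p=2g-c=\frac{2\rho}{D}. \tag{3}$$
Then
$$1-g=\frac{(1-\rho)^2}{D},\qquad \frac{dg}{d\rho}=\frac{(1-\rho)(1+3\rho)}{D^2},\qquad \frac{dc}{d\rho}=\frac{2\rho(2-\rho)}{D^2}. \tag{4}$$
Thus $\rho\mapsto g$ is an increasing bijection of $[0,1]$, and we regard $D,c,\vartheta,p$ as functions of $g$. They are continuous on $[0,1]$ and smooth on $[0,1)$, and $c$ is increasing.

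In suitable units, $g$ will be the gap between the synaptic input and the threshold. At gap $g$, the optimal active volume is $\vartheta$, and $c$ is the forcing that holds a neuron at threshold. Set
$$\Psi(g)=\int_g^1\frac{p(g')}{D(g')}\,dg',\qquad \Lambda(z)=\min_{0\le g\le1}\big\{zg^2+\Psi(g)\big\},\quad z>0. \tag{5}$$

**Lemma 3.1.** *The function $\Lambda$ is continuous, nondecreasing and concave, and the minimizer $G(z)$ in (5) is unique. Moreover:*

- *If $z\le1/4$, then $G(z)=1$ and $\Lambda(z)=z$.*
- *If $1/4<z<1$, then $G(z)$ corresponds to the root $\rho\in(0,1)$ of $1+\rho^2+2\rho^3=1/z$, and $\vartheta(G(z))=(1-\rho^2)z$.*
- *If $z\ge1$, then $G(z)=0$ and $\Lambda(z)=C_*$.*

*Proof.* The function $\Lambda$ is a minimum of affine functions with slopes in $[0,1]$. Since $(1+\rho)D=1+\rho^2+2\rho^3$, we have
$$\frac{d}{dg}\big(zg^2+\Psi(g)\big)=2g\Big(z-\frac1{1+\rho^2+2\rho^3}\Big).$$
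The bracket increases strictly from $z-1$ to $z-1/4$. This proves everything except the value of $\Psi(0)$. By (3) and (4),
$$\Psi(0)=\int_0^1\frac{2\rho(1-\rho)(1+3\rho)}{D^4}\,d\rho=\bigg[\frac{24\rho^5-30\rho^4+43\rho^3-9\rho^2+9\rho-5}{21D^3}\bigg]_0^1+\frac27\int_0^1\frac{d\rho}{D}.$$
The first term equals $3/7$, and the last integral equals $(2/\sqrt7)\arctan\sqrt7$. ∎

For $J_0>0$ we write
$$Z_{J_0}(a)=\frac{\alpha^2h^3}{J_0}\,\Lambda\Big(\frac{J_0a}{\alpha h}\Big).$$
To describe how far activity spreads from a measurable set $E\subset\mathcal B$ without noise, put
$$E_0=E,\qquad E_{i+1}=\{x\in\mathcal B:K\mathbf 1_{E_i}(x)>\alpha h\},\qquad E_\infty=\bigcup_{i\ge0}E_i.$$

**Theorem 3.2.**

**(a)** *Assume (H1)–(H3). For every $a>0$ and $S<Z_J(a)$ we have $\mathbb P(\tau_a>e^{S/\epsilon^2})\to1$. In particular,*
$$\liminf\epsilon^2\ln\mathbb E\tau_a\ge Z_J(a).$$

**(b)** *Assume (H1)–(H4), and let $w\ge J_0>0$ on $E\times E$. Then*
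$$\limsup\epsilon^2\ln\mathbb E\tau_a\le Z_{J_0}(a)$$
*in each of the following cases:*

1. *$a<|E|$ and $w\ge0$;*
2. *$a<|E|$ and $a<\alpha h/J$;*
3. *$a<|E_\infty|$, $w\ge0$ and $|E|>\alpha h/J_0$.*

*If (b) applies with $J_0=J$, then $\epsilon^2\ln\mathbb E\tau_a\to Z_J(a)$, and $\epsilon^2\ln\tau_a\to Z_J(a)$ in probability.*

The last assertion follows from (a), (b) and Markov's inequality.

Next we describe the exit path. Let $\rho_t$ solve
$$\dot\rho=-\frac{\rho\,(1-\rho+2\rho^2)}{1+3\rho},\qquad\rho_0=1.$$
For $t\ge0$ let $g^*_t$ and $\theta^*_t$ be the values of $g$ and $\vartheta$ at $\rho_t$. For $t<0$ put $g^*_t=1$ and $\theta^*_t=0$. On $[0,\infty)$, $g^*$ decreases strictly to $0$ and $\theta^*$ increases to $1$. By (3) and (4),
$$-\dot g^*_t=g^*_t-c(g^*_t)=\theta^*_t-1+g^*_t,\qquad 1-g^*_t=\int_{-\infty}^te^{s-t}\theta^*_s\,ds. \tag{6}$$
For $z<1$ let $T(z)\ge0$ be the time at which $g^*$ equals $G(z)$.

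**Theorem 3.3.** *Assume (H1)–(H4). Let $w=J$ on $E\times E$, and let $0<a<\min\{|E|,v\}$. Then*
$$\int_{-\infty}^0e^{\alpha t}\,\big|A_{\tau_a+t}-v\,\theta^*_{T(a/v)+\alpha t}\big|\,dt\longrightarrow0\qquad\text{in probability}.$$

For $a\le v/4$ we have $T(a/v)=0$, so the level $a$ is reached in a burst with no precursor. For $v/4<a<v$ the activity first follows the cascade $v\theta^*$, and a final burst supplies the remaining fraction $\rho^2$ of $a$. This fraction vanishes as $a\uparrow v$.

**Example 3.4 (top-hat kernel).** Let $w(x,y)=J\mathbf 1_{\{|x-y|\le r\}}$ on $\mathcal B=[0,l]$, where $l\ge r$. Assume $\alpha h<Jr$. As $Jr$ is the input at the edge of an active half-line, this is exactly the condition for such a half-line to advance.

Take $E=[0,r]$. If $E_i\supset[0,s)$ with $s\ge r$, then $E_{i+1}\supset[0,s+r-v)\cap\mathcal B$. Hence $E_\infty=\mathcal B$. Under (H2)–(H4) the exponent is therefore $Z_J(a)$ for every $a<l$. In particular, (2) governs the transition of the whole field to its active state.

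**Example 3.5 (continuous kernels).** Let $\mathcal B$ be the closure of a bounded connected open set. Let $w\ge0$ be continuous and positive on the diagonal, and let it attain its maximum there. Gaussian and exponential kernels are of this kind. Fix $0<a<|\mathcal B|$ and $\zeta>0$. We claim that for all sufficiently small $h$, under (H2)–(H4),
$$C_*\frac{\alpha^2h^3}{J}\le\liminf\epsilon^2\ln\mathbb E\tau_a\le\limsup\epsilon^2\ln\mathbb E\tau_a\le(1+\zeta)\,C_*\frac{\alpha^2h^3}{J}.$$

Choose a nonempty relatively open set $E$ with $w\ge J_0:=J/(1+\zeta)$ on $E\times E$. As $h\downarrow0$, monotone convergence shows that each $E_i$ increases to the relatively open set obtained from the same recursion with $h=0$. Since $w>0$ near the diagonal, each step of that recursion adds a neighbourhood of fixed radius. It therefore reaches $\mathcal B$ in finitely many steps. For small $h$ we thus have $|E_\infty|>a$ and $\min\{a,|E|\}>\alpha h/J_0$, and Theorem 3.2 gives the claim.

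The leading term depends neither on the dimension nor on the shape of the kernel.

## 4 A Substitute for the Gradient Structure

This section is deterministic. For a control $k\in L^2(\mathbb R\times\mathcal B)$ put
$$Y^k_t(x)=\int_{-\infty}^te^{s-t}k_s(x)\,ds,\qquad I(k)=\frac12\int_{\mathbb R}\|k_t\|^2dt.$$
For almost every $x$ the path $Y=Y^k(x)$ is locally absolutely continuous with $\dot Y+Y=k$. The Cauchy–Schwarz and Young inequalities give
$$Y^k_t(x)^2\le\frac12\int_{-\infty}^tk_s(x)^2ds,\qquad\int_{\mathbb R}\|Y_t^k\|^2dt\le2I(k). \tag{7}$$

The functions (3) are chosen so that, for all $g\in[0,1]$ and $\theta\in\mathbb R$,
$$(\theta-1+g)\Big(\theta-\frac1D\Big)+\frac{c\,\theta}{2}=(\theta-\vartheta)^2. \tag{8}$$
Indeed, the constant term on the left is $(1-\rho)^2/D^2=\vartheta^2$, and the coefficient of $\theta$ is $(\rho^2-1-(1-\rho)^2)/D=-2\vartheta$. This identity plays the role that completing the square plays for gradient systems.

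**Proposition 4.1.** *Let $\mu$ be a positive multiple of Lebesgue measure on $\mathcal B$, and let $Y=Y^k$. Let $g:[t_0,t_1]\to(0,1]$ be absolutely continuous and nonincreasing with $g_{t_0}=1$. Put $\theta_t=\mu\{Y_t\ge g_t\}$, and suppose that*
$$|\dot g_t|\le(\theta_t-1+g_t)_+\qquad\text{for a.e. }t. \tag{9}$$
*Write $|\dot g_t|=\lambda_t(\theta_t-1+g_t)$ with $\lambda_t\in[0,1]$, taking $\lambda_t=0$ where the bracket is not positive. Then*
$$\frac12\iint k^2\,d\mu\,dt\ \ge\ \theta_{t_1}g_{t_1}^2+\Psi(g_{t_1})+R, \tag{10}$$
*where, with $p,c,\vartheta$ evaluated at $g_t$,*
$$R=\int_{t_0}^{t_1}p\Big[\lambda(\theta-\vartheta)^2+(1-\lambda)\frac{c\,\theta}2\Big]dt+\frac12\int_{t_0}^{t_1}\!\!\int_{\{Y_t<g_t\}}(\dot Y-Y)^2\,d\mu\,dt\ \ge0. \tag{11}$$

*Proof.* The function $c$ is increasing and absolutely continuous, and $g$ is monotone. Hence $c_t=c(g_t)$ is absolutely continuous with $\dot c\le0$. Fix $x$ and consider the absolutely continuous function
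$$\psi_t=\min\{Y_t,g_t\}^2+c_t\,(Y_t-g_t)_+ .$$
Since $0\le c\le2g$, we have $g^2\mathbf 1_{\{Y\ge g\}}\le\psi\le Y^2$.

Almost everywhere on $\{Y<g\}$,
$$\tfrac12k^2-\dot\psi=\tfrac12(\dot Y+Y)^2-2Y\dot Y=\tfrac12(\dot Y-Y)^2 .$$
On $\{Y\ge g\}$ the function $\psi$ agrees with $g^2+c(Y-g)$. The two derivatives therefore agree almost everywhere on this set, and there
$$\dot\psi=-p|\dot g|+c(k-Y)+\dot c\,(Y-g)\le-p|\dot g|+c(k-g).$$
Using $\frac12k^2-ck\ge-\frac12c^2$ and $p=2g-c$, we obtain on this set
$$\tfrac12k^2-\dot\psi\ge p\big(|\dot g|+\tfrac c2\big).$$

We integrate over $[t_0,t_1]\times\mathcal B$. By (7), $\psi_{t_0}$ is at most the cost of the control before $t_0$. Thus
$$\frac12\iint k^2\,d\mu\,dt\ge\theta_{t_1}g_{t_1}^2+\int_{t_0}^{t_1}p\,\theta\Big(|\dot g|+\frac c2\Big)dt+\frac12\int_{t_0}^{t_1}\!\!\int_{\{Y_t<g_t\}}(\dot Y-Y)^2\,d\mu\,dt .$$
Finally, $\Psi(g_{t_1})=\int_{t_0}^{t_1}p|\dot g|D^{-1}dt$, and (8) gives
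$$|\dot g|\Big(\theta-\frac1D\Big)+\frac{c\,\theta}2=\lambda(\theta-\vartheta)^2+(1-\lambda)\frac{c\,\theta}2 .$$
This proves (10). ∎

No structure has been imposed on the control. Neurons may overshoot the threshold, fall silent, or be recruited many times. The next result shows that the bound is nevertheless attained.

**Proposition 4.2.** *Let $E'\subset\mathcal B$ have measure $b>0$, and let $T\ge0$ satisfy $\theta^*_T\le b$. Choose a measurable map $t(\cdot):E'\to[0,T]$ with $|\{x:t(x)\le t\}|=\theta^*_t$ for $0\le t<T$. Put $Y=0$ outside $E'$, and for $x\in E'$ put*
$$Y_t(x)=\begin{cases}g^*_{t(x)}\,e^{t-t(x)},&t\le t(x),\\ g^*_t,&t(x)\le t\le T,\\ g^*_T\,e^{T-t},&t\ge T.\end{cases}$$
*Then $Y=Y^k$ for a control with*
$$I(k)=b\,(g^*_T)^2+\Psi(g^*_T).$$
*The infimum of this cost over admissible $T$ is $\Lambda(b)$.*

*Proof.* The map $t(\cdot)$ exists because Lebesgue measure has no atoms. By (6), the control $k=\dot Y+Y$ equals $2Y$, $c(g^*_t)$ and $0$ on the three time intervals. The cost at $x$ is therefore
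$$(g^*_{t(x)})^2+\int_{t(x)}^T\frac{c^2}2\,dt=(g^*_T)^2+\int_{t(x)}^T\Big(2g^*|\dot g^*|+\frac{c^2}2\Big)dt .$$
As $|\dot g^*|=g^*-c$, the last integrand equals $p(|\dot g^*|+c/2)$. By (6) and (8), $\theta^*(|\dot g^*|+c/2)=|\dot g^*|/D$. Integration over $E'$ gives the formula for $I(k)$.

If $b<1$, then $T=T(b)$ is admissible by Lemma 3.1 and has cost $\Lambda(b)$. If $b\ge1$, every $T$ is admissible, and the cost tends to $C_*$ as $T\to\infty$. ∎

## 5 Lower Bound for the Exit Time

We first remove the parameters. Given $J_0>0$, put $v_0=\alpha h/J_0$. Measure time in units of $1/\alpha$, potential in units of $h$ and volume in units of $v_0$. This gives an equation of the form (1) with $\alpha=h=1$ and
$$w\mapsto w/J_0,\qquad a\mapsto a/v_0,\qquad\epsilon^2\mapsto\epsilon^2J_0/(\alpha^2h^3). \tag{12}$$
The covariance is replaced by a unitarily equivalent operator, so the hypotheses are preserved. In this section we take $J_0=J$. Thus $w\le1$ and $Z_J=\Lambda$.

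The mild solution is $U=O+M$, where
$$O_t=\epsilon\int_0^te^{s-t}dW_s,\qquad M_t(x)=\int_0^te^{s-t}\int_{\mathcal B}w(x,y)f(U_s(y))\,dy\,ds .$$
We put $O_t=0$ for $t<0$. We have $\mathbb E\|O_s\|^2\le\frac12\epsilon^2\operatorname{tr}Q$, and for $t\ge s\ge0$
$$O_t=e^{s-t}O_s+\epsilon(W_t-W_s)-\epsilon\int_s^te^{u-t}(W_u-W_s)\,du .$$
Doob's inequality and (H3) give, for each fixed $L$,
$$\sup_{s\in\mathbb R}\ \mathbb E\sup_{s\le t\le s+L}\|O_t\|^2\le C_L\,\epsilon^2\operatorname{tr}Q\longrightarrow0. \tag{13}$$

We use two standard facts; see [5, 11, 16]. Let $X$ be a centred Gaussian element of a separable Banach space. Let $\mathcal H$ be its Cameron–Martin space and $\mathcal H_1$ the closed unit ball of $\mathcal H$, which is compact in the Banach space. Let $\Gamma$ be a closed symmetric set with $\mathbb P(X\in\Gamma)\ge1/2$. Then, for $r>0$ and $y\in\mathcal H$,
$$\mathbb P(X\notin\Gamma+r\mathcal H_1)\le e^{-r^2/2},\qquad\mathbb P(X\in\Gamma+y)\ge\tfrac12e^{-|y|_{\mathcal H}^2/2}. \tag{14}$$
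The first bound follows from Borell's inequality and the second from the Cameron–Martin formula.

For $O$ on a compact time interval, $\mathcal H_1$ consists of the paths $Y^k$ with $k=\epsilon Q^{1/2}u$. Here $u$ vanishes for $t<0$ and $\int\|u_t\|^2dt\le1$.

**Lemma 5.1.** *Fix $L,\eta,S>0$. For all large $n$ and all integers $j\ge0$, the following holds with probability at least $1-e^{-S/\epsilon^2}$: there is a control $k$ with $I(k)\le S$ and*
$$\sup_{j-L\le t\le j+1}\|O_t-Y^k_t\|\le\eta. \tag{15}$$

*Proof.* Let $\Gamma$ be the closed ball of radius $\eta$ in $C([j-L,j+1],L^2(\mathcal B))$. By (13) it has probability at least $1/2$ for large $n$, uniformly in $j$. Apply the first bound in (14) with $r=\sqrt{2S}/\epsilon$, and use $Q\le\mathrm{Id}$. ∎

We now show that Proposition 4.1 tolerates the error in (15). Fix $0<a<1$ and $0<\delta<\frac14\min\{a,1-a\}$, and put
$$\gamma=\frac{1-a}2,\qquad\kappa=1-4\delta,\qquad\eta^2=\frac{\delta^3}2,\qquad L=\frac6{\delta\gamma^2}. \tag{16}$$
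Let
$$m_t=\int_{-\infty}^te^{s-t}A_s\,ds .$$
Then $M_t\le m_t$, because $w\le1$ and $f\ge0$. Moreover, $m_t\le a$ for $t\le\tau:=\tau_a$.

**Lemma 5.2.** *Let $n$ be so large that $|\mathcal B|f\le\delta/2$ on $(-\infty,1-\delta]$. Consider a sample path for which $\tau\in[j,j+1]$ and (15) holds with $I(k)\le1$. Then there is $t_0\in[j-L,j-L/2]$ with $m_{t_0}\le2\delta$. For $t\in[t_0,\tau]$ put*
$$\bar m_t=\max\Big\{2\delta,\max_{t_0\le s\le t}m_s\Big\},\qquad g_t=\frac{1-2\delta-\bar m_t}{\kappa}\in[\gamma,1].$$
*Then Proposition 4.1 applies on $[t_0,\tau]$ to $g$, the control $k/\kappa$ and the measure $\mu=dx/\kappa$. With its notation, $A_t\le\delta+\kappa\theta_t$ and*
$$\kappa^{-3}I(k)\ge(a-\delta)g_\tau^2+\Psi(g_\tau)+R\ge\Lambda(a-\delta)+R. \tag{17}$$

*Proof.* Write $Y=Y^k$, and let $t\in[j-L,\tau]$. By Chebyshev's inequality, $|O_t-Y_t|\le\delta$ outside a set of measure at most $\delta/2$. Since $U_t\le O_t+m_t$, it follows that
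$$A_t\le\delta+\big|\{Y_t\ge1-2\delta-m_t\}\big|. \tag{18}$$
For $t<0$ this holds trivially.

As $1-2\delta-m_t\ge\gamma$, we get $A_t\le\delta+\|Y_t\|^2/\gamma^2$. Using $m=A-\dot m$ and (7), we find
$$\int_{j-L}^{j-L/2}m_t\,dt\le\frac{\delta L}2+\frac2{\gamma^2}+1\le\delta L .$$
This yields $t_0$, and then $g_{t_0}=1$.

By definition, $\kappa\theta_t=|\{Y_t\ge1-2\delta-\bar m_t\}|$. So (18) gives $A_t\le\delta+\kappa\theta_t$. For almost every $t$, either $\dot{\bar m}_t=0$, or $\bar m_t=m_t$ and
$$\dot{\bar m}_t=A_t-m_t\le\delta+\kappa\theta_t-\bar m_t\le\kappa(\theta_t-1+g_t).$$
The last step uses $\kappa(1-g_t)=\bar m_t-2\delta$. This is (9). Finally, $A_\tau\ge a$ implies $\theta_\tau\ge a-\delta$, so (10) gives (17). ∎

*Proof of Theorem 3.2(a).* Let $0<S<\Lambda(a)$. The time $\tau_a$ is nondecreasing in $a$, and $\Lambda$ is continuous and constant on $[1,\infty)$. We may therefore assume $a<1$.

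Choose $\delta$ and $S'$ with $S<S'<\kappa^3\Lambda(a-\delta)$. Note that $S'<1$. By (17), the event of Lemma 5.1 with $S'$ in place of $S$ excludes $\tau_a\in[j,j+1]$. Hence
$$\mathbb P\big(\tau_a\le e^{S/\epsilon^2}\big)\le\big(e^{S/\epsilon^2}+1\big)e^{-S'/\epsilon^2}\longrightarrow0 .\qquad∎$$

## 6 Upper Bound for the Exit Time

We now apply (12) with the constant $J_0$ of Theorem 3.2(b). Thus $w\ge1$ on $E\times E$, and the bound to be proved is $\Lambda(a)$. We add a small margin to the cascade of Proposition 4.2 and wait for the noise to reproduce it.

*Proof of Theorem 3.2(b).* **Step 1: the target path.** Fix $\zeta>0$. In case 3 we may assume $a\ge|E|>1$, since otherwise case 1 applies.

In cases 1 and 2 choose $E'\subset E$ with measure $b>a$ close to $a$. In case 3 take $E'=E$ and $b=|E|$, so that $\Lambda(b)=\Lambda(a)$. Proposition 4.2 provides $T$ and $Y=Y^k$ with $I(k)\le\Lambda(a)+\zeta$. Put $\hat Y=(1+\zeta)Y\ge0$.

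In cases 1 and 2 let $T_1=T$ and $b_1=b$. In case 3 define, for $\beta>0$,
$$E^\beta_0=E,\qquad E^\beta_{i+1}=\{K\mathbf 1_{E_i^\beta}>1+\beta\}.$$
The sets $E_i$ increase with $i$, because $w\ge0$ and $K\mathbf 1_E\ge|E|>1$ on $E$. By induction and monotone convergence, $E_i^\beta\uparrow E_i$ as $\beta\downarrow0$. We can therefore fix $i_0$ and $\beta$ with $b_1:=|E^\beta_{i_0}|>a$. Choose $t_\beta$ with $(1-e^{-t_\beta})(1+\beta)\ge1+\beta/2$, and let $T_1=T+i_0t_\beta$.

We choose further positive constants in the following order.

- Take $\delta$ with $4\delta\le\zeta g^*_Te^{T-T_1}$. In case 2, where $Ja<1$, also require $Ja\le1-2\delta$. In case 3 also require $8\delta\le\beta$.
- Take $\omega<b_1-a$ with $2\|w\|_\infty\omega\le\delta$. Since $\|w\|_\infty\ge1$, we have $\omega<\delta$.
- Put $\eta^2=\omega\delta^2/2$.
- Take $T_0\ge1$ with $2\|w\|_\infty|\mathcal B|e^{-T_0}\le\delta$ and $\|\hat Y_{-T_0}\|\le\eta/4$.

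**Step 2: following the target forces an exit.** We claim that for large $n$ and every $s\ge T_0$,
$$\sup_{-T_0\le t\le T_1}\|O_{s+t}-\hat Y_t\|\le\eta\quad\Longrightarrow\quad\tau_a\le s+T_1. \tag{19}$$
Move the origin of time to $s$, and suppose that $A<a$ up to time $T_1$.

For large $n$, the gain differs from $\mathbf 1_{[1,\infty)}$ by at most $\omega/(2|\mathcal B|)$ outside $(1-\delta,1+\delta)$. Also $|\{|O_t-\hat Y_t|>\delta\}|\le\omega/2$. Thus for $t\in[-T_0,T_1]$ and every measurable $X\subset\mathcal B$,
$$\begin{aligned}\hat Y_t+M_t\ge1+2\delta\ \text{ on }X&\quad\Longrightarrow\quad\int_X\big(1-f(U_t)\big)\,dx\le\omega,\\ \hat Y_t+M_t\le1-2\delta\ \text{ on }X&\quad\Longrightarrow\quad\int_Xf(U_t)\,dx\le\omega.\end{aligned} \tag{20}$$

Put $\ell_t=\int_0^te^{u-t}\int_{E'}f(U_u)\,dx\,du$. We first show that
$$M_t\ge\ell_t-\delta\quad\text{on }E',\qquad0\le t\le T_1. \tag{21}$$
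This is clear if $w\ge0$. In case 2 we have $M_t\le Ja\le1-2\delta$ everywhere, and $\hat Y=0$ outside $E'$. By (20), the activity outside $E'$ is at most $\omega$ on $[-T_0,T_1]$. It contributes at least $-\delta/2$ to $M_t$. All activity before time $-T_0$ also contributes at least $-\delta/2$. The remaining contribution is at least $\ell_t$, which proves (21).

Let $X_t=\{x\in E':t(x)\le t\}$ and $\ell^*_t=\int_0^te^{u-t}|X_u|\,du$. For $0\le t\le T_1$ we have $Y_t+\ell^*_t\ge1$ on $X_t$. Indeed, up to time $T$ equality holds by (6). Times $t>T$ occur only in case 3, where $b>1$ and
$$\tfrac d{dt}(Y+\ell^*)=b-(Y+\ell^*).$$
By the choice of $\delta$ we also have $\hat Y_t\ge Y_t+4\delta$ on $X_t$.

As long as $\ell_t\ge\ell^*_t-\delta$, (21) now gives $\hat Y_t+M_t\ge1+2\delta$ on $X_t$. By (20), the activity in $E'$ is then at least $|X_t|-\omega$, and so $\ell_t\ge\ell^*_t-\omega$. Since $\omega<\delta$ and $\ell_0=\ell_0^*=0$, continuity shows that these bounds hold throughout $[0,T_1]$. In particular,
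$$\int_{E'}\big(1-f(U_t)\big)\,dx\le\omega\qquad\text{for }T\le t\le T_1 .$$

In case 3 we continue by induction on $i$. Suppose that this bound holds with $E_i^\beta$ in place of $E'$ on $[T+it_\beta,T_1]$. For $t\in[T+(i+1)t_\beta,T_1]$ we then have
$$M_t\ge1+\beta/2-J\omega\ge1+2\delta\quad\text{on }E^\beta_{i+1}.$$
By (20), the bound holds for $E_{i+1}^\beta$ on this interval.

In all three cases we arrive at $A_{T_1}\ge b_1-\omega>a$. This contradiction proves (19).

**Step 3: the waiting time.** Return to the original time variable, and put $L=T_0+T_1$. For $0\le t\le L$ write
$$O_{jL+t}=e^{-t}O_{jL}+O^j_t,\qquad V_t=\hat Y_{t-T_0}-e^{-t}\hat Y_{-T_0}.$$
The process $O^j$ has the law of $O$ and is independent of the past $\mathcal F_{jL}$.

The path $Q^{1/2}V$ has squared Cameron–Martin norm at most $2S/\epsilon^2$, where $S=(1+\zeta)^2(\Lambda(a)+\zeta)$. By (H4), the contractions $Q^{1/2}$ converge strongly to the identity. As $V$ has compact range, $Q^{1/2}V\to V$ uniformly. For large $n$, (13) and (14) therefore give
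$$\mathbb P\Big(\sup_{0\le t\le L}\|O^j_t-V_t\|\le\eta/2\Big)\ge q:=\tfrac12e^{-S/\epsilon^2}.$$

Call block $j\ge0$ successful if this event occurs and $\|O_{jL}\|\le\eta/4$. Let $\nu$ be the number of blocks up to and including the first successful one. By (19), $\tau_a\le L\nu$.

Put $\nu_r=\min\{\nu,r\}$ for $r\in\mathbb N$, and note that $\{j<\nu_r\}\in\mathcal F_{jL}$. There is at most one success among the blocks $j<\nu_r$, so
$$q\ \mathbb E\sum_{j<\nu_r}\mathbf 1_{\{\|O_{jL}\|\le\eta/4\}}\le1 .$$
Since $O_0=0$, we also have
$$\mathbb E\sum_{j<\nu_r}\|O_{jL}\|^2\le\mathbb E\sum_{j<\nu_r}\|O_{(j+1)L}\|^2\le e^{-2L}\,\mathbb E\sum_{j<\nu_r}\|O_{jL}\|^2+\tfrac12\epsilon^2\operatorname{tr}Q\;\mathbb E\nu_r .$$
As $e^{-2L}\le1/2$, the left-hand side is at most $\epsilon^2\operatorname{tr}Q\;\mathbb E\nu_r$. The two estimates together yield
$$\mathbb E\nu_r\le q^{-1}+16\eta^{-2}\epsilon^2\operatorname{tr}Q\;\mathbb E\nu_r .$$
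By (H3), $\mathbb E\nu_r\le2/q$ for large $n$, uniformly in $r$. Hence $\mathbb E\tau_a\le4Le^{S/\epsilon^2}$. Letting $n\to\infty$ and then $\zeta\to0$ completes the proof. ∎

## 7 Galerkin Approximations and Finite Networks

When $Q=K^2$, the formal analysis in [14, Section 9] suggests that modes with small eigenvalues matter little for the exit problem. For noise with short correlations, the spectrum of $K$ gives no such guidance.

**Example 7.1.** Take the setting of Example 2.1 with $w\equiv J$ and $v\le a<|\mathcal B|$. Then $K$ has rank one. Without noise, the line of constant functions is invariant, attracts every orbit and contains every stationary state.

Let $P^N$ be the projection onto the first $N$ cosine modes, beginning with the constant one. The $N$-th Galerkin system of [14] is (1) with covariance $P^NQ$. If $N\to\infty$ with $n$, at any rate, Theorem 3.2 gives the exponent $C_*\alpha h^2v$.

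For $N=1$ the Galerkin system is the scalar equation
$$du=\big(-\alpha u+J|\mathcal B|f(u)\big)dt+\epsilon|\mathcal B|^{-1/2}dB_t,$$
where $B$ is a Brownian motion. For each small $\delta>0$ and large $n$, its exit time lies between the hitting times of $h-\delta$ and $h+\delta$. The drift is at least $-\alpha u$, and below $h-\delta$ it is at most $-\alpha u+o(1)$. Comparison with Ornstein–Uhlenbeck processes gives the exponent $\alpha h^2|\mathcal B|$.

Thus a truncation that captures the long-time deterministic dynamics overestimates the barrier by the factor $|\mathcal B|/(C_*v)$, which can be arbitrarily large.

**Example 7.2.** Consider $N$ neurons driven by independent Brownian motions,
$$dU^i=\Big[-\alpha U^i+\frac JN\sum_{j=1}^Nf(U^j)\Big]dt+\sigma\,dB^i_t,\qquad U_0^i=0,\qquad\alpha h<J .$$
This is (1) on $[0,1]$ with $w\equiv J$ and $\epsilon^2=\sigma^2/N$, where $Q$ projects onto step functions on $N$ equal intervals. Here $\epsilon^2\operatorname{tr}Q=\sigma^2$. If $N\to\infty$, $\sigma\to0$ and the gains satisfy (H2) and (H4), at arbitrary relative rates, then
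$$\frac{\sigma^2}N\ln\mathbb E\tau_a\longrightarrow C_*\frac{\alpha^2h^3}J\qquad\text{for }\frac{\alpha h}J\le a<1 .$$

## 8 Outlook

For steep gain and short correlations, the activation of a resting field can be computed without a gradient structure. Several questions remain open.

For kernels without a flat maximum, we obtain two-sided bounds that agree to leading order only as $h\to0$. At a fixed threshold the spatial order of recruitment should matter. The exponential kernel on an interval is a natural first case.

For kernels with inhibition, the lower bound covers all activity levels, but the upper bound covers only $a<v$. Above this level a stable bump could trap the field. It would be interesting to find an analogue of Proposition 4.1 for the extinction of such a bump, and to compare it with the amplitude equation in [13].

Finally, Theorem 3.3 does not describe the last stage of ignition, and we have no information on the prefactor. We expect the latter to depend on the relative rates of the three limits, which the exponent does not.

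## Appendix A: Convergence of the Exit Path

*Proof of Theorem 3.3.* We use the units and notation of Section 5, so that $0<a<1$. For $t\le0$ write $g^\circ_t=g^*_{T(a)+t}$ and $\theta^\circ_t=\theta^*_{T(a)+t}$. We must show that
$$\Delta=\int_{-\infty}^0e^t\,|A_{\tau+t}-\theta^\circ_t|\,dt$$
tends to $0$ in probability. Suppose instead that $\mathbb P(\Delta>\zeta)\ge\zeta$ for some $\zeta>0$ and infinitely many $n$.

**Step 1: reduction to almost optimal controls.** Fix a small $\delta$, and let the other constants be as in (16). By Theorem 3.2, $\tau\le e^{(\Lambda(a)+\delta)/\epsilon^2}$ with probability tending to one. Apply Lemma 5.1 with $S=\Lambda(a)+2\delta<1$. By a union bound, its event occurs for all $j\le e^{(\Lambda(a)+\delta)/\epsilon^2}$ with probability tending to one.

Hence there are an index $n$ and a sample path with $\Delta>\zeta$ to which Lemma 5.2 applies with $I(k)\le\Lambda(a)+2\delta$. We select such a path for each $\delta$ in a null sequence. We shift time so that $\tau=0$, and write $Y=Y^k/\kappa$. All limits below are taken along this sequence.

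We have $t_0\le-L/2\to-\infty$. By (17) and the uniqueness of the minimizer in Lemma 3.1,
$$R\to0,\qquad g_0\to G(a). \tag{22}$$

**Step 2: recruited neurons stay active.** Put
$$N_t=\mu\{x:Y_s(x)\ge g_s\text{ for some }s\in[t_0,t]\}.$$
This function is nondecreasing, and $\theta_t\le N_t\le2|\mathcal B|$. On $[t_0,t]$ the function $1-g$ starts at $0$. By (9), its derivative vanishes almost everywhere on the set where it exceeds $N_t$. Hence
$$1-g_t\le N_t. \tag{23}$$

Fix $x$, and consider the times before $0$ at which $Y<g$ after $Y$ has first reached $g$. They form a disjoint union of open intervals $(t',t'')$. On each of these, $Y_{t'}=g_{t'}\ge\gamma$ and $Y_{t''}\le g_{t''}\le g_{t'}$. Therefore
$$\int_{t'}^{t''}e^{t'-t}(Y-\dot Y)\,dt=Y_{t'}-e^{t'-t''}Y_{t''}\ge\gamma\big(1-e^{t'-t''}\big).$$
Since $\int_{t'}^{t''}e^{2(t'-t)}dt\le1-e^{t'-t''}$, the Cauchy–Schwarz inequality gives
$$\int_{t'}^{t''}(\dot Y-Y)^2dt\ge\gamma^2\big(1-e^{t'-t''}\big)\ge\gamma^2\int_{t'}^{t''}e^t\,dt .$$
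We sum over the intervals and integrate over $x$. By (11),
$$\int_{t_0}^0e^t(N_t-\theta_t)\,dt\le2R/\gamma^2\longrightarrow0. \tag{24}$$

**Step 3: identification of the limit.** By (9), the functions $g$ are uniformly Lipschitz. We apply the theorems of Helly, Arzelà–Ascoli and Banach–Alaoglu, together with (24). Along a subsequence, on every compact subset of $(-\infty,0]$,

- $N$ and $\theta$ converge in $L^1$ to the same limit $\theta^\infty$;
- $g$ converges uniformly to a nonincreasing function $g^\infty$ with values in $[\gamma,1]$;
- $\lambda$ converges weakly-$*$ in $L^\infty$ to a function $\lambda^\infty$ with values in $[0,1]$.

The functions $p$ and $c$ are bounded away from $0$ on $[\gamma,1]$. From (11), (22), (23) and the definition of $\lambda$ we obtain, almost everywhere,
$$\lambda^\infty\big(\theta^\infty-\vartheta(g^\infty)\big)^2=0,\qquad(1-\lambda^\infty)\theta^\infty=0,$$
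$$1-g^\infty\le\theta^\infty,\qquad-\dot g^\infty=\lambda^\infty(\theta^\infty-1+g^\infty).$$
Where $\theta^\infty>0$ we have $\lambda^\infty=1$, and where $\theta^\infty=0$ we have $g^\infty=1$. In both cases
$$\theta^\infty=\vartheta(g^\infty),\qquad\dot g^\infty=c(g^\infty)-g^\infty .$$

The right-hand side of this differential equation is smooth on $(0,1)$, and $g^\infty_0=G(a)$. Going backwards in time, $g^\infty$ therefore agrees with $g^\circ$ until it reaches $1$. At earlier times it equals $1$ by monotonicity. Thus $g^\infty=g^\circ$ and $\theta^\infty=\theta^\circ$.

**Step 4: return to the activity.** We have $A_t\le a$ for $t\le0$, and $A_t\le\delta+\theta_t$ on $[t_0,0]$. Hence
$$\int_{-\infty}^0e^t(A_t-\theta^\circ_t)_+\,dt\longrightarrow0. \tag{25}$$
If $T(a)=0$, then $\theta^\circ=0$, and (25) says that $\Delta\to0$.

Now let $T(a)>0$. By Step 3, $\bar m_t\to1-g^\circ_t$ for each $t\le0$. For fixed $t<0$ we have $1-g^\circ_t<1-G(a)$. So eventually $\bar m_t<\bar m_0$, and $\bar m_0$ is a value taken by $m$ on $(t,0]$. As $|\dot m|\le1$ and $t<0$ is arbitrary, it follows that $m_0\to1-G(a)$. By (6), this means that
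$$\int_{-\infty}^0e^t(A_t-\theta^\circ_t)\,dt\longrightarrow0 .$$
Together with (25), this gives $\Delta\to0$ again. In both cases we have contradicted $\Delta>\zeta$. ∎

## References

1. S. Amari. Dynamics of pattern formation in lateral-inhibition type neural fields. *Biol. Cybernet.* 27:77–87, 1977.
2. P. Ashwin, J. Creaser and K. Tsaneva-Atanasova. Fast and slow domino regimes in transient network dynamics. *Phys. Rev. E* 96:052309, 2017.
3. D. Avitabile and J. MacLaurin. Neural fields and noise-induced patterns in neurons on large disordered networks. arXiv:2408.12540, 2024.
4. N. Berglund, B. Fernandez and B. Gentz. Metastability in interacting nonlinear stochastic differential equations I: From weak coupling to synchronization. *Nonlinearity* 20:2551–2581, 2007.
5. C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30:207–216, 1975.
6. G. Da Prato and J. Zabczyk. *Stochastic Equations in Infinite Dimensions.* Cambridge University Press, 1992.
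7. S. Cerrai and M. Freidlin. Approximation of quasi-potentials and exit problems for multidimensional RDE's with noise. *Trans. Amer. Math. Soc.* 363:3853–3892, 2011.
8. G. Faye and Z. P. Kilpatrick. Threshold of front propagation in neural fields: an interface dynamics approach. *SIAM J. Appl. Math.* 78:2575–2596, 2018.
9. W. H. Fleming and H. M. Soner. *Controlled Markov Processes and Viscosity Solutions.* Springer, 2nd edition, 2006.
10. M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems.* Springer, 2nd edition, 1998.
11. V. I. Bogachev. *Gaussian Measures.* American Mathematical Society, 1998.
12. M. Hairer and H. Weber. Large deviations for white-noise driven, nonlinear stochastic PDEs in two and three dimensions. *Ann. Fac. Sci. Toulouse Math.* 24:55–92, 2015.
13. Z. P. Kilpatrick. Ghosts of bump attractors in stochastic neural fields: bottlenecks and extinction. *Discrete Contin. Dyn. Syst. Ser. B* 21:2211–2231, 2016.
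14. C. Kuehn and M. G. Riedler. Large deviations for nonlocal stochastic neural fields. *J. Math. Neurosci.* 4:1, 2014. arXiv:1302.5616.
15. C. Kuehn and J. M. Tölle. A gradient flow formulation for the stochastic Amari neural field model. *J. Math. Biol.* 79:1227–1252, 2019.
16. M. Ledoux. Isoperimetry and Gaussian analysis. In *Lectures on Probability Theory and Statistics*, Lecture Notes in Math. 1648, pages 165–294. Springer, 1996.
17. J. MacLaurin. Metastability of waves and patterns subject to spatially-extended noise. arXiv:2006.12627, 2020.
18. R. S. Maier and D. L. Stein. Effect of focusing and caustics on exit phenomena in systems lacking detailed balance. *Phys. Rev. Lett.* 71:1783–1786, 1993.
19. H. R. Wilson and J. D. Cowan. A mathematical theory of the functional dynamics of cortical and thalamic nervous tissue. *Kybernetik* 13:55–80, 1973.
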